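# A Short Proof of the Policy Improvement Theorem for Partially Observable Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy improvement under partial observability rests on a theorem of Jaakkola, Singh and Jordan, which gives the change in average reward caused by a step of size $\epsilon$ up to an error $O(\epsilon^2)$. The usual proofs must control how the stationary distribution, or the value function, varies with the policy. We give a proof without this step. The current policy is evaluated a second time, with the advantage in the role of the reward, and the theorem follows from one identity and a telescoping sum. The proof applies to finite problems in which, under the current policy, some state is reachable from all states. Periodic chains, transient states and noisy messages are allowed. The error bound is explicit, holds for all $0\le\epsilon<1$, and is attained in an example.

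## 1 INTRODUCTION

A learner that sees only messages about the state of a Markov environment can still improve a stochastic policy. Jaakkola, Singh and Jordan (1995, Theorem 1) showed that Q-values averaged over the hidden state determine the first-order effect of a policy change on the average reward. Their result is an early form of the policy gradient theorem (Sutton, McAllester, Singh, & Mansour, 2000; Baxter & Bartlett, 2001). For observed states the derivative goes back to Schweitzer (1969).

The difficulty is that a new policy visits the states with new frequencies. The original proof has two parts: an exact formula for the change in reward, weighted by the new frequencies, and the assertion, left unproved there, that the frequencies move by $O(\epsilon)$. The shortest complete proofs we know obtain the second part from the perturbation formula of Schweitzer (1968), which involves the fundamental matrix of the chain (see Cao, 1998; Zhang & Ross, 2021). Recent treatments still combine the exact formula with continuity of the stationary distribution (Arda & Eryilmaz, 2026). Arguments for general state spaces also establish such continuity (Hairer & Majda, 2010; Rhee & Glynn, 2017). One can instead differentiate Bellman's equation (Sutton et al., 2000), but differentiability and the quadratic error then need a separate proof (e.g., Kumar et al., 2024).

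In this paper we write down a function that solves Bellman's equation for the new policy up to a residual of order $\epsilon^2$. It is $V+\epsilon W$, where $V$ and $W$ are both value functions of the *current* policy. Averaging the residual along a trajectory proves the theorem. The argument uses no stationary distribution of the new policy, no matrix inverse, no mixing rate and no derivative. Its one input is that the current policy has value functions, which is needed to state the theorem at all. We prove this as well, for finite problems under the reachability assumption of Section 2.

The ingredients are classical. Adding a corrector $\epsilon W$ is the perturbed test function method (Papanicolaou, Stroock, & Varadhan, 1977; Kushner, 1984), and bounding an average reward by a Bellman residual is an idea found in Odoni (1969). The expansion itself is known to all orders (Schweitzer, 1968; Cao, 1998; see also Farias, Li, Peng, & Zheng, 2022). Our contribution is the shorter route to the theorem.

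## 2 PARTIAL OBSERVABILITY

There are $N$ states and finitely many actions and messages. In state $s$ the learner receives message $m$ with probability $P(m|s)$ and chooses action $a$ with probability $\pi(a|m)$. It collects a reward with mean $R(s,a)$ and moves to $s'$ with probability $p^a_{ss'}$.

Fix the current policy $\pi$ and any other policy $\pi^1$, and put $\pi^\epsilon=(1-\epsilon)\pi+\epsilon\pi^1$. The transition matrix and mean reward under $\pi^\epsilon$ are

$$K_\epsilon(s,s')=\sum_{m,a}P(m|s)\,\pi^\epsilon(a|m)\,p^a_{ss'},\qquad r_\epsilon(s)=\sum_{m,a}P(m|s)\,\pi^\epsilon(a|m)\,R(s,a).$$

Both are affine in $\epsilon$. We treat functions of the state as column vectors, identify numbers with constant functions, and write $\mathrm{sp}(f)=\max f-\min f$. The average reward is

$$R^{\pi^\epsilon}=\lim_{n\to\infty}\frac1n\sum_{t=0}^{n-1}K_\epsilon^t\,r_\epsilon .$$

We make one assumption, which concerns only the current policy.

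**Reachability.** *Under $\pi$, some state $z$ can be reached from every state.*

This is weaker than asking that all states be reachable from one another under $\pi$. It is also necessary if the occupancy probabilities in the theorem are to be independent of the initial state, since otherwise the chain has two disjoint closed classes.[1]

## 3 POLICY EVALUATION

We need two standard facts. The first is a telescoping sum. For any transition matrix $K$ and any function $h$,

$$\frac1n\sum_{t=0}^{n-1}K^t(K-I)h=\frac{K^nh-h}{n}\longrightarrow0. \tag{1}$$

Thus adding $(K-I)h$ to a reward does not change its time average under $K$.

The second is that every reward $f$ on the states has a *value function* under $\pi$, that is, a function $h$ with

$$f+(K_0-I)h=c \tag{2}$$

for some constant $c$. We recall the construction (cf. Derman & Veinott, 1967). Run $\pi$ and let $T$ be the first time $t\ge1$ with $s_t=z$. From every state, $T\le N$ has probability at least some $\delta>0$, so $\tau=\max_sE_s\{T\}\le N/\delta$ is finite. Put

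$$h(s)=E_s\Big\{\sum_{t=0}^{T-1}[f(s_t)-c]\Big\}, \tag{3}$$

with $c$ chosen to make $h(z)=0$. Conditioning on the first transition gives $h=f-c+K_0h$, which is equation 2.

These facts define the quantities in the theorem. By equations 1 and 2, the time average of $f$ under $\pi$ is $c$ from every initial state. Indicator functions give the occupancy probabilities $P^\pi(s)$, and by linearity

$$c=\sum_sP^\pi(s)f(s). \tag{4}$$

For $0\le\epsilon<1$ we have $K_\epsilon\ge(1-\epsilon)K_0$, so $\pi^\epsilon$ inherits reachability. Hence $R^{\pi^\epsilon}$ also exists and is independent of the initial state.

Let $V=V^\pi$ be the value function of $r_0$,[2] and let

$$Q^\pi(s,a)=R(s,a)-R^\pi+\sum_{s'}p^a_{ss'}V^\pi(s'). \tag{5}$$

The joint law $P^\pi(s)P(m|s)$ determines $P^\pi(m)$ and $P^\pi(s|m)$. Messages with $P^\pi(m)=0$ are omitted from sums weighted by $P^\pi(m)$. For the others,

$$V^\pi(m)=\sum_sP^\pi(s|m)V^\pi(s),\qquad Q^\pi(m,a)=\sum_sP^\pi(s|m)Q^\pi(s,a).$$

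## 4 POLICY IMPROVEMENT THEOREM

The *advantage* of following $\pi^1$ for one step from state $s$ is

$$A(s)=\sum_{m,a}P(m|s)\,\pi^1(a|m)\,[Q^\pi(s,a)-V^\pi(s)]. \tag{6}$$

Let $W$ be the value function under $\pi$ of the reward $A$. It does not depend on $\epsilon$.

**Theorem 1** *Consider a finite problem in which $\pi$ satisfies the reachability assumption. Given any policy $\pi^1$, set*

$$J^{\pi^1}(m)=\sum_a\pi^1(a|m)[Q^\pi(m,a)-V^\pi(m)],\qquad G=\sum_mP^\pi(m)J^{\pi^1}(m).$$

*Then $R^{\pi^\epsilon}-R^\pi=\epsilon G+O(\epsilon^2)$. More precisely, for all $0\le\epsilon<1$,*

$$\big|R^{\pi^\epsilon}-R^\pi-\epsilon G\big|\le\epsilon^2\,\mathrm{sp}(W).$$

The first assertion is the theorem of Jaakkola et al. (1995). The proof, in the Appendix, consists of checking the identity

$$r_\epsilon+(K_\epsilon-I)(V+\epsilon W)=R^\pi+\epsilon G+\epsilon^2(K_1-K_0)W \tag{7}$$

and taking its time average. The role of $W$ is as follows. With $V$ alone, the first-order term on the right would be $\epsilon A$, whose average depends on where the new policy spends its time. The correction turns this term into a constant, and a constant has the same average under every policy.

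For comparison, the proof through Schweitzer's formula introduces the stationary row vector $\mu_\epsilon$ of $K_\epsilon$ and shows that $Z=(I-K_0+\mathbf 1\mu_0)^{-1}$ exists. It then derives and combines the two identities

$$R^{\pi^\epsilon}-R^\pi=\epsilon\,\mu_\epsilon A,\qquad \mu_\epsilon-\mu_0=\epsilon\,\mu_\epsilon(K_1-K_0)Z .$$

The arguments are related, since multiplying equation 7 by $\mu_\epsilon$, with $W=ZA$, gives the combined formula. But equation 7 holds state by state, and its verification needs neither these identities nor the objects $\mu_\epsilon$ and $Z$. For this reason it also applies to some infinite problems in which the occupancy laws are far apart in total variation.[3]

The error bound can hold with equality. Take one message, let states and actions be $0$ and $1$, let the next state equal the action, and let $R(s,a)=sa$. If $\pi$ always chooses $0$ and $\pi^1$ always chooses $1$, then $V=0$, $A(s)=W(s)=s$ and $G=0$, while $R^{\pi^\epsilon}=\epsilon^2$.

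## 5 THE ALGORITHM

The batch algorithm of Jaakkola et al. (1995) moves towards a policy $\pi^1$ that maximizes $Q^\pi(m,a)$ for each message. The explicit error bound supplies a step size, by the argument that Kakade and Langford (2002) use for discounted problems.

Suppose that the Q-values are exact and that $0\le R(s,a)\le1$. In equation 3 the constant $c$ lies between $\min f$ and $\max f$, so

$$\tau(\min f-c)\le h\le\tau(\max f-c),\qquad\text{and hence}\qquad \mathrm{sp}(h)\le\tau\,\mathrm{sp}(f).$$

This gives in turn $\mathrm{sp}(V)\le\tau$, $|A|\le1+\tau$ and $\mathrm{sp}(W)\le C$, where $C=2\tau(1+\tau)$.

The greedy policy maximizes $G$, and the choice $\pi^1=\pi$ gives $G=0$. The greedy value therefore satisfies $0\le G\le1+\tau$. The step $\epsilon=G/(2C)$ is at most $1/4$, and Theorem 1 yields

$$R^{\pi^\epsilon}-R^\pi\ge\frac{G^2}{4C}.$$

If one bound $\tau$ is valid for all the iterates, the successive greedy values satisfy $\sum_kG_k^2\le4C$, and so $G_k\to0$.

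This is a first-order guarantee. In the example of Section 4, every $\pi^1$ gives $G=0$ although $\pi$ minimizes the average reward. The stopping condition thus does not by itself certify a local maximum in the ordinary sense.

## 6 CONCLUSIONS

For finite problems in which the current policy can reach some state from every state, the policy improvement theorem follows from evaluating that policy twice. The first evaluation gives the advantage, and the second replaces the advantage by its mean at a cost of order $\epsilon^2$. No perturbation theory for occupancy probabilities is required, and the second value function bounds the error.

**APPENDIX**

Since $P^\pi(s)P(m|s)=P^\pi(m)P^\pi(s|m)$, equation 6 gives $\sum_sP^\pi(s)A(s)=G$. We therefore have

$$
\begin{aligned}
r_0+(K_0-I)V&=R^\pi &&\text{(definition of }V\text{)},\\
r_1+(K_1-I)V&=R^\pi+A &&\text{(equations 5 and 6)},\\
(K_0-I)W&=G-A &&\text{(definition of }W\text{, and equation 4)}.
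\end{aligned}
$$

Add these with weights $1-\epsilon$, $\epsilon$ and $\epsilon$. The advantage cancels, leaving

$$r_\epsilon+(K_\epsilon-I)V+\epsilon(K_0-I)W=R^\pi+\epsilon G .$$

Substituting $K_0=K_\epsilon-\epsilon(K_1-K_0)$ gives equation 7:

$$r_\epsilon+(K_\epsilon-I)(V+\epsilon W)=R^\pi+\epsilon G+\epsilon^2(K_1-K_0)W .$$

Each entry of $(K_1-K_0)W$ is a difference of two averages of $W$, so it has absolute value at most $\mathrm{sp}(W)$. Now apply $\frac1n\sum_{t=0}^{n-1}K_\epsilon^t$ to both sides. The left side tends to $R^{\pi^\epsilon}$ by equation 1, and the right side stays within $\epsilon^2\mathrm{sp}(W)$ of $R^\pi+\epsilon G$. $\square$

## Footnotes

[1] Jaakkola et al. (1995) state their reachability condition informally. It cannot mean only that each state is reachable by *some* choice of actions. Take two states, one message, the actions "stay" and "switch," and reward 1 for switching out of the second state, 0 otherwise. Start in the first state, and let $\pi$ always stay and $\pi^1$ always switch. Then $R^\pi$, $V^\pi$ and $J^{\pi^1}$ vanish, but $R^{\pi^\epsilon}=\epsilon/2$.

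[2] Jaakkola et al. (1995) define the value function as the limit of $\sum_{t=0}^{n-1}K_0^t(r_0-R^\pi)$. By equation 2 this sum is $V-K_0^nV$. Whenever it converges, $K_0^nV$ tends to its own time average, which is a constant. The two definitions then differ by a constant, which cancels in $Q^\pi-V^\pi$.

[3] Jaakkola et al. (1995) remark that messages may also depend on past states and actions. A finite window of the past can be included in the state, and Theorem 1 applies if the enlarged chain satisfies reachability. On an arbitrary state space, such as a space of histories, the calculation in the Appendix needs only bounded measurable solutions $V$ and $W$ of equation 2 for the rewards $r_0$ and $A$, with constants $R^\pi$ and $G$. It then places every limit point of the expected average reward within $\epsilon^2(\sup W-\inf W)$ of $R^\pi+\epsilon G$.

For example, let $s\in[0,1]$ record past binary actions through $s'=(s+a)/2$, and let the reward be Lipschitz in $s$. Let $\pi$ toss a fair coin and let $\pi^1$ always choose 1. Since $K_0$ preserves integrals and halves Lipschitz constants, $\sum_t(K_0^tf-\int f)$ is a Lipschitz value function for each Lipschitz $f$. Thus $V$ and $W$ exist and the bound holds. Yet the stationary laws for different $\epsilon$ are mutually singular, because their binary digits are independent with mean $(1+\epsilon)/2$. Hairer and Majda (2010) deal with this kind of obstacle by measuring continuity in a weaker metric.
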